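# The Data-Rate Cost of Equal Curvatures in Quantized Primal-Dual Algorithms for Network Utility Maximization

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the data rates that the quantized primal-dual (PD) algorithm needs to sustain a given exponential convergence speed in network utility maximization (NUM) problems with smooth, non-quadratic utilities. The known asymptotic bounds see only the curvatures of the utilities at the optimum. We show that higher derivatives matter when several agents share a curvature, as in symmetric networks. A direction that the prices reach only at order $p$ of the nonlinearity must be resolved $p$ times as fast as the error decays. For every smooth instance, we obtain the exact uplink and downlink thresholds for convergence at a prescribed speed from a positive-volume set of initial conditions, when all broadcasts are heard. For routing networks in which such agents share a utility, we obtain the optimal mean square exponent in terms of polynomial interpolation on the set of routes. The thresholds can jump as the target speed increases, and they can exceed the known bound by a factor logarithmic in the number of agents.

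## I. Introduction

### A. Motivation

In the NUM framework [2], agents adjust their demands in response to prices, and network nodes (NNs) adjust prices in response to demands. Both signals travel over digital channels. Nekouei, Alpcan, Nair and Evans [1] bounded the convergence speed of the resulting PD iteration under arbitrary quantizers. They allow non-quadratic utilities, but their asymptotic bounds are unchanged if each utility is replaced by its quadratic approximation at the optimum.

Is the true cost of convergence also a function of this approximation? The question arises already for proportional fairness on a symmetric network. Many agents then have the same curvature, and the linearized iteration has modes that no price signal can influence. These modes can be accelerated only through the nonlinearity. We ask what that costs in bits.

### B. Related Work

Linear convergence with finitely many bits per iteration has been established for broad classes of distributed algorithms [3], [4], and for PD dynamics [5]. Stochastic PD methods are treated in [6]. Lin, Kostina and Hassibi [7] give worst-case converses for quantized gradient descent. These works do not determine the rate threshold of a given NUM instance.

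In control, Nair and Evans [8] found the minimal rate for exponential stabilization of a linear system, and [9] considers several sensors and actuators. Exact local results for nonlinear systems are available at equilibria and periodic orbits with controllable linearization [10], [11]. For exponential stabilization of general nonlinear systems, Colonius [12] and Colonius and Hamzi [13] prove entropy bounds whose slope in the decay exponent is the state dimension. They count controls separately for each finite horizon. A causal scheme must also leave the state where fast convergence can continue, and this produces the larger slopes found here. We know of no earlier exact data-rate theorem in which the order of nonlinear controllability appears.

We borrow the return method [14], homogeneous approximation [15], the polynomial view of ensemble control [16], and the rectangle property of communication protocols [18]. Lemma 6 is in the spirit of discrete-time accessibility theory [17].

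### C. Contributions

First, we construct a filtration from the constraint matrix and the higher derivatives of the utilities. It gives lower bounds on the uplink and downlink rates (Theorem 1), which are sharp for every smooth instance (Theorem 2). Second, we find the optimal mean square exponent for routing networks (Theorem 3). Third, we show that the extra cost disappears in these networks if fast convergence is required only along a subsequence of times (Theorem 4).

Section II gives the model and Section III the results. Section IV constructs the scheme, Section V evaluates an example, and Section VI concludes. The main proofs are in the appendices.

## II. System Model and Problem Formulation

There are $M$ agents, who maximize $\sum_iU_i(x^i)$ subject to $Ax=b$. The matrix $A\in\mathbb R^{N\times M}$ has rank $N<M$ and columns $A_i$. The quantized PD iteration of [1] is

$$x^i_{k+1}=x^i_k+\mu_k\big(U_i'(x^i_k)-A_i^\top Q^\lambda_k\big),\qquad \lambda_{k+1}=\lambda_k+\mu_k(AQ^x_k-b).$$

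Write $y_k=(x_k,\lambda_k)$, and let $y^\star=(x^\star,\lambda^\star)$ be the optimum. We assume:

1. Each $U_i$ is $C^\infty$, with $-a_+\le U_i''\le-a_-<0$.
2. The steps satisfy $\mu_k>0$, $\mu_k\to\mu>0$ and $\sup_k\mu_ka_+<1$.
3. The initial condition $y_0$ has a density with bounded support.

Put $\epsilon_k=(\xi_k,\zeta_k)=y_k-y^\star$, $u_k=-\mu_k(Q_k^\lambda-\lambda^\star)$ and $v_k=\mu_k(Q^x_k-x^\star)$. Then

$$\xi^i_{k+1}=f_{i,k}(\xi^i_k)+A_i^\top u_k,\qquad \zeta_{k+1}=\zeta_k+Av_k, \tag{1}$$

where $f_{i,k}(\xi)=\xi+\mu_k\big(U_i'(x^{i\star}+\xi)-U_i'(x^{i\star})\big)$. All slopes $f'_{i,k}$ lie in a fixed compact subinterval of $(0,1)$.

### A. Quantizer Structure

At each time, every agent and every NN broadcasts a symbol from a finite, possibly time-varying alphabet. The value $Q^x_{i,k}$ is an arbitrary function of agent $i$'s symbols up to time $k$, and likewise for $Q^\lambda_{j,k}$ and NN $j$. The uplink rate $R_x$ is the limiting time average of the agents' summed log alphabet sizes. The downlink rate $R_\lambda$ is the same quantity for the NNs. Logarithms are natural.

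A scheme is *optimum achieving* (OA) if $y_k\to y^\star$ almost surely. Its *sustained* and *peak* exponents are

$$\gamma_{\rm sus}=-\limsup_{k\to\infty}\frac{\log\mathsf E\|\epsilon_k\|^2}{2k},\qquad \gamma_{\rm peak}=-\liminf_{k\to\infty}\frac{\log\mathsf E\|\epsilon_k\|^2}{2k}.$$

The distance decay exponent of [1] is $-2\gamma_{\rm peak}$.

As in the universal bounds of [1], the instance is fixed and only $y_0$ is unknown. A scheme may depend on the instance, including $y^\star$, and ours do. They identify the limit of such bounds and are not solvers for unknown utilities.

### B. Communication Graph

An encoder is a measurable function of its own state history, its own past symbols, and the past symbols broadcast by the other side. Thus agents hear all NNs and NNs hear all agents. A scheme is *local* if each encoder uses only its own states and symbols, as in [1].

Our converses apply in particular to local schemes. **If $A$ has no zero entry, all our schemes can be made local.** For sparse $A$, the constructions require that all broadcasts be heard.

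## III. Results and Discussions

### A. Rate Thresholds for Smooth Utilities

Two agents are *tied* if they have the same curvature $U_i''(x^{i\star})$. For a class $C$ of tied agents and $i\in C$, put

$$d_C=1+\mu U_i''(x^{i\star}),\qquad \theta_i=\theta_C=-\log d_C.$$

Given a target exponent $\gamma>0$, call the class and its agents *slow* if $\theta_C<\gamma$.

In $\mathbb R^C$, let $\circ$ be the entrywise product and $\mathbf e_i$ the coordinate vectors. Define

$$a_j=(A_{ji})_{i\in C},\qquad \kappa_m=\big(U_i^{(m+2)}(x^{i\star})\big)_{i\in C}\quad(m\ge1).$$

**Definition 1.** A *monomial of weight* $p\ge1$ is a vector

$$\kappa_{m_1}\circ\cdots\circ\kappa_{m_r}\circ a_{j_1}\circ\cdots\circ a_{j_p},\qquad r\ge0,\quad m_1+\cdots+m_r=p-1.$$

Let $V_p$ be the span of the monomials of weight at most $p$, with $V_0=\{0\}$. The *uplink* and *downlink excesses* of $C$, possibly infinite, are

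$$\sigma_C=\sum_{p\ge1}\#\{i\in C:\mathbf e_i\notin V_p\},\qquad \tau_C=\sum_{p\ge1}\big(|C|-\dim V_p\big). \tag{2}$$

The definition immediately gives

$$\kappa_m\circ V_{p_0}\circ\cdots\circ V_{p_m}\subseteq V_{p_0+\cdots+p_m}. \tag{3}$$

Our thresholds are built from $F_0(\gamma)=N\gamma+\sum_i(\gamma-\theta_i)^+$:

$$F_x(\gamma)=F_0(\gamma)+\gamma\sum_{C\text{ slow}}\sigma_C,\qquad F_\lambda(\gamma)=F_0(\gamma)+\gamma\sum_{C\text{ slow}}\tau_C.$$

Both are left-continuous, and strictly increasing where finite. The term $F_0$ is the familiar linear expression of [8]. Our subject is the two excess terms. They vanish exactly when each slow class has linearly independent columns.

Say that an initial condition *has exponent* $\gamma$ if $\|\epsilon_k\|\le e^{-\gamma k+o(k)}$.

**Theorem 1.** *If, under some scheme, a set of initial conditions of positive volume has exponent $\gamma$, then*

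$$R_x\ge F_x(\gamma),\qquad R_\lambda\ge F_\lambda(\gamma).$$

*In particular, these inequalities hold whenever $\gamma_{\rm sus}\ge\gamma$.*

*Proof:* See Appendix A.

The mechanism is that price signals of size $e^{-\gamma k}$ move the state modulo $V_{p-1}$ only by about $e^{-p\gamma k}$. In a slow class this component cannot be left to decay on its own, so it must already be that small. The downlink pays for each such direction. The uplink pays for each agent involved in one, because the agents encode separately.

**Theorem 2.** *Let $r_x>F_x(\gamma)$ and $r_\lambda>F_\lambda(\gamma)$, and let $O$ be a neighborhood of $y^\star$. There is an OA scheme with $R_x\le r_x$ and $R_\lambda\le r_\lambda$ under which a nonempty open subset of $O$ has exponent $\gamma$.*

*Proof:* See Appendix D.

For general instances, the open subset cannot be replaced by a full neighborhood. Take $A=(1,1)$, $b=0$, $\mu_k=1/2$, $U_1'(x)=-x$ and $U_2'(x)=-x+(1-\cos x)/2$. Then $V_2=\mathbb R^2$, so both thresholds are finite. However, the difference $w_k=\xi_k^2-\xi_k^1$ between the two agents satisfies $w_{k+1}\ge w_k/2$ under every scheme. No initial condition with $w_0>0$ has exponent above $\log2$. This is a quadratic obstruction of the kind studied in [19]. It does not occur in the following class.

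### B. Mean Square Convergence in Routing Networks

**Definition 2.** A *routing instance* satisfies the following conditions:

- $A=SA^0$, where $S$ is invertible and $A^0$ is a $0/1$ matrix without zero columns.
- $U_i'''(x^{i\star})\ne0$ for all $i$.
- Tied agents have distinct columns and the same derivatives of order at least three at the optimum.

For example, take distinct routes and a common utility that is logarithmic, or $\alpha$-fair, on an interval containing the optimal rates. Taking $S=I+\mathbf 1\mathbf 1^\top$ rewrites any routing constraints with a matrix that has no zero entry.

For a routing instance each $\kappa_m$ is constant on $C$ and $\kappa_1\neq0$. Therefore

$$V_p=\big\{(q(A^0_i))_{i\in C}:\ q\text{ a polynomial},\ \deg q\le p,\ q(0)=0\big\}. \tag{4}$$

So $\tau_C$ is determined by the Hilbert function of the routes, with the origin adjoined. The excess $\sigma_C$ is determined by the degrees needed to separate one route from the others. Both are finite, since $V_N=\mathbb R^C$.

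**Theorem 3.** *For a routing instance and $r_x,r_\lambda>0$, the supremum of $\gamma_{\rm sus}$ over OA schemes with $R_x\le r_x$ and $R_\lambda\le r_\lambda$ is*

$$\max\{\gamma:\ F_x(\gamma)\le r_x,\ F_\lambda(\gamma)\le r_\lambda\}.$$

**Theorem 4.** *Under the same hypotheses, the supremum of $\gamma_{\rm peak}$ is $F_0^{-1}(\min\{r_x,r_\lambda\})$.*

*Proofs:* See Appendix D.

At $\gamma=\theta_C$, the thresholds jump by $\theta_C\sigma_C$ and $\theta_C\tau_C$. Over an interval of rates, additional bits therefore buy no sustained speed, although they keep improving the peak exponent.

In a routing instance, $V_p=\mathbb R^C$ already for $p=\lfloor\log_2(|C|+1)\rfloor$. This follows from the standard fact that every function on $X\subseteq\{0,1\}^N$ has an interpolant of degree at most $\log_2|X|$. To see it, split $X$ by a nonconstant coordinate, interpolate on the larger part, and correct on the smaller part using one extra linear factor. Hence

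$$F_\lambda(\gamma)\le F_x(\gamma)\le\big(N+M\log_2(M+1)\big)\gamma.$$

Section V shows that this logarithmic factor occurs.

## IV. An Optimum Achieving Quantization Scheme

The NNs add a predetermined, decaying probe to the prices, which costs no bits. The linearization along the probe is controllable, and quantized feedback keeps the state near the probed trajectory.

For a class $C$ and an integer $P$, choose a decomposition $\mathbb R^C=E_1\oplus\cdots\oplus E_P$ with $E_1\oplus\cdots\oplus E_p=V_p$ for $p<P$. Let $\pi_p$ be the projections, and put

$$\Delta_\rho=\sum_p\rho^p\pi_p,\qquad p_i=\max\{p:\pi_p\mathbf e_i\ne0\}.$$

Then $\sum_{i\in C}(p_i-1)$ and $\sum_p(p-1)\dim E_p$ are the sums (2) truncated to $p<P$.

In this section $V_P=\mathbb R^C$ for all classes considered, so truncation loses nothing. For several classes we take direct sums. We write $f_k=(f_{i,k})_i$ and restrict $A^\top u$ to those classes.

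**Lemma 1.** *As $\rho\to0$ and $k\to\infty$, the map $\Delta_\rho^{-1}f_k(\Delta_\rho z)$ converges in $C^1$ on compact sets to the map given on each class by*

$$\hat f(z)=d_Cz+\sum_{m\ge1}\frac{\mu}{(m+1)!}\sum_{q_0+\cdots+q_m\le P}\pi_{q_0+\cdots+q_m}\big(\kappa_m\circ\pi_{q_0}z\circ\cdots\circ\pi_{q_m}z\big). \tag{5}$$

*The matrices $D\hat f(z)$ commute with one another.*

The map $\hat f$ commutes with every $\Delta_\rho$. It is also triangular: $\pi_p\hat f(z)-d_C\pi_pz$ depends only on $\pi_1z,\dots,\pi_{p-1}z$.

Let $\Psi(z,w)$ be the state that the *model* $z\mapsto\hat f(z)+A^\top u$ reaches from $z$ under a finite input word $w$. Call $(z,w)$ *regular* if $\partial_w\Psi(z,w)$ is onto.

**Lemma 2.** *(a) If $F_x(\gamma)<\infty$, the model on the slow classes has a regular pair $(\bar z,\bar w)$ with $\Psi(\bar z,\bar w)=\Delta_{e^{-\gamma L}}\bar z$, where $L$ is the length of $\bar w$.*

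*(b) For a routing instance, the model on all classes has a regular pair $(\bar z,\bar w)$ with $\bar z=0$ and $\Psi(0,\bar w)=0$.*

The next lemma is a version of the linear constructions in [8], [9].

**Lemma 3.** *Let $\Phi$ have real eigenvalues greater than one. Let $\Gamma$ be onto, with its input coordinates divided among several actuators, and let $\eta>0$. There are constants $H,K,\delta>0$ and finite codebooks $\mathcal W_j$ of $H$-step inputs, one per actuator, with*

$$\sum_j\log|\mathcal W_j|\le H(\log\det\Phi+\eta)$$

*and the following property. Suppose that $\|z_0\|\le1$, and that $\|z_{n+1}-\Phi z_n-\Gamma w_n\|\le\delta$ whenever $\|z_n\|\le K$. Then codewords selected every $H$ steps, by a fixed rule from a $\delta$-accurate state estimate, keep $\|z_n\|\le K$ for all $n$.*

Lemmas 1 and 2 are proved in Appendix B, and Lemma 3 in Appendix C.

The scheme has two versions, corresponding to the parts of Lemma 2. In version (a), put $\beta=\gamma$. In version (b), take any $\beta\in(0,\gamma]$. With $L$ the length of $\bar w$, set

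$$k_n=k_0+nL,\qquad \rho_n=\rho_0e^{-\beta Ln},\qquad s_n=s_0e^{-(\gamma-\beta)Ln}.$$

Fix $\eta>0$ and a bounded set $B$ containing the support of $y_0$ and a neighborhood of $y^\star$. We allow an error of at most $\nu e^{-k^2}$, with $\nu\le1$, in each coordinate of (1). This allowance is used only to make the scheme local.

**Estimation.** Each slow agent $i$ shares with the NNs an interval containing $\xi^i_k$. At each time it divides the interval into equal pieces and names the piece containing its state. That piece is propagated through (1) and enlarged by the error allowance. The numbers of pieces are powers of two, and their product over the first $k$ steps is within a factor of two of

$$\exp\big(k(\gamma+(p_i-1)\beta-\theta_i+\eta)\big).$$

Each NN describes $\zeta^j_k$ to the agents in the same way, at rate $\gamma+\eta$. At time zero, each number of pieces is further multiplied by an integer $\Lambda$. Estimates are interval midpoints.

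**Primal correction.** Before time $k_0$, use $u=v=0$. On the slow classes, write

$$\xi_{k_n}=\Delta_{\rho_n}(\bar z+s_nz_n).$$

In block $n$, apply the input word $\rho_n(\bar w_n+s_nw_n)$. In version (a), $\bar w_n=\bar w$. In version (b), $\bar w_n$ is a predetermined word near $\bar w$ such that $\rho_n\bar w_n$ takes $\xi_{k_n}=0$ exactly to $\xi_{k_{n+1}}=0$ in all classes. Choose $w_n$ by Lemma 3, with the NNs as actuators and, on the slow classes,

$$(\Phi,\Gamma)=e^{(\gamma-\beta)L}\Delta_{e^{\beta L}}\big(\partial_z\Psi,\partial_w\Psi\big)(\bar z,\bar w). \tag{6}$$

**Dual correction.** Let $D$ bound $\|\zeta_{k_0}\|$. Divide $\zeta_k$ and $v_k$ by $De^{-\gamma(k-k_0)}$, and apply Lemma 3 to $(e^\gamma I,e^\gamma A)$ with the agents as actuators.

Each sender transmits its estimation symbol and, when due, its own codeword index. Its decoder therefore needs only its own symbols. All NNs can compute the nominal $u_k$ from the uplink, and all agents can compute the nominal $v_k$ from the downlink. Hence the intervals are indeed shared.

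**Theorem 5.** *The parameters can be chosen so that $y_k\to y^\star$ for all $y_0\in B$, and*

$$R_x\le F_0(\gamma)+\beta\sum_{C\text{ slow}}\sigma_C+(M+1)\eta,\qquad R_\lambda\le F_0(\gamma)+\beta\sum_{C\text{ slow}}\tau_C+(N+1)\eta.$$

*In version (a), a nonempty open subset of any prescribed neighborhood of $y^\star$ has exponent $\gamma$. In version (b), uniformly on $B$,*

$$\|\epsilon_k\|\le e^{-\beta k+o(k)},\qquad \|\epsilon_{k_n}\|\le e^{-\gamma k_n+o(k_n)}.$$

*If $A$ has no zero entry, the scheme can be made local.*

*Proof:* See Appendix C.

## V. Numerical Results

Consider one backbone link and $n\ge2$ further links. There is one agent for each subset of the further links, and every agent uses the backbone. Thus $M=2^n$ and $N=n+1$.

Let all agents have a utility $U$ equal to $\log x$ near $1$, with $-3/2\le U''\le-1/2$. Take $b=A\mathbf 1$ and $\mu_k=1/2$. Then $x^\star=\mathbf 1$, and there is a single class, with $\theta=\log2$.

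By (4), $V_p$ consists of the polynomials of degree at most $p$ on $\{0,1\}^n$. The indicator of a point has degree $n$. Hence

$$\sigma=(n-1)2^n,\qquad \tau=\sum_{s\ge1}(s-1)\binom ns=n2^{n-1}-2^n+1.$$

For $\gamma>\theta$, the slope of $F_x$ is $N+M\log_2M$, whereas the slope of $F_0$ is $N+M$.

Take $n=4$, and measure rates and exponents in bits. All three thresholds equal $5\gamma$ for $\gamma\le1$. For $\gamma>1$,

$$F_0=21\gamma-16,\qquad F_\lambda=38\gamma-16,\qquad F_x=69\gamma-16.$$

The table evaluates these formulas for $r_x=r_\lambda=r$.

| $r$ | Upper bound of [1, Theorem 1] | Optimal peak exponent | Optimal sustained exponent |
|---|---|---|---|
| 5 | 1.24 | 1 | 1 |
| 26 | 3.24 | 2 | 1 |
| 53 | 5.81 | 3.29 | 1 |
| 122 | 12.38 | 6.57 | 2 |

Now replace the utilities by $c_iU(x)+(1-c_i)x$, with distinct $c_i$ close to one. The optimum is unchanged, but there are no ties. At $r=53$, the optimal sustained exponent tends to $69/21\approx3.29$ as all $c_i\to1$. In the symmetric network it equals $1$. The optimal exponent is therefore discontinuous in the utilities.

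## VI. Conclusions

The quadratic approximation of a NUM problem does not determine the communication cost of the PD algorithm. When agents share a curvature, higher derivatives contribute the excesses $\sigma_C$ and $\tau_C$, and the resulting thresholds are exact. Two questions remain open: the thresholds for tied agents under local schemes on sparse graphs, and a description of all instances in which Theorem 2 extends to every initial condition.

## Appendix A: Proof of Theorem 1

Fix any $P$ and the decompositions of Section IV. Here $V_P$ need not equal $\mathbb R^C$.

**Lemma 4.** *Suppose $\|\xi_k\|\le Ke^{-\gamma k}$ for all $k$. Then, on each slow class, $\|\pi_p\xi_k\|\le K'e^{-p\gamma k}$ for all $k$ and $p\le P$. The constant $K'$ does not depend on the trajectory.*

*Proof:* We show by induction that $\sum_{q\ge p}\pi_q\xi_k=O(e^{-p\gamma k})$. The case $p=1$ is the hypothesis. Assume the claim up to some $p<P$, and put $w_k=\sum_{q>p}\pi_q\xi_k$.

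Expand $f_k$ to degree $p$. Its nonlinear terms are bounded multiples of $\kappa_m\circ\pi_{q_0}\xi_k\circ\cdots\circ\pi_{q_m}\xi_k$ with $m\ge1$. If $\sum q_l\le p$, the term lies in $V_p$ by (3), so it does not contribute to $w_{k+1}$. Otherwise $\sum\min(q_l,p)\ge p+1$, and the term is $O(e^{-(p+1)\gamma k})$. The Taylor remainder has the same bound, and the input lies in $V_1$. Thus

$$w_{k+1}=d_kw_k+O(e^{-(p+1)\gamma k}),\qquad d_k\to d_C>e^{-\gamma}.$$

Choose $d\in(e^{-\gamma},d_C)$. For large $k$, solving backwards gives

$$\|w_k\|\le d^{-n}\|w_{k+n}\|+c\sum_{l\ge0}d^{-l-1}e^{-(p+1)\gamma(k+l)}.$$

The first term tends to zero as $n\to\infty$, and the second is $O(e^{-(p+1)\gamma k})$. ∎

**Lemma 5.** *Let $\beta\ge0$ and $\omega_t\to0$. Suppose that for infinitely many $k$ there is a measurable set $G_k$ of initial conditions, of volume at least $g>0$, on which*

$$\|\epsilon_t\|\le\omega_t\ \ (t\le k),\qquad \|\zeta_k\|\le Ke^{-\gamma k},\qquad \|\pi_p\xi_k\|\le Ke^{-(\gamma+(p-1)\beta)k}. \tag{7}$$

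*The last bound is required for all slow classes and all $p\le P$. Then*

$$R_x\ge F_0(\gamma)+\beta\sum_{i\text{ slow}}(p_i-1),\qquad R_\lambda\ge F_0(\gamma)+\beta\sum_{C\text{ slow}}\sum_p(p-1)\dim E_p.$$

*Proof:* All $G_k$ lie in a fixed cube $B'$. Consider the symbols sent before time $k$. There are $e^{kR_x+o(k)}$ possible uplink transcripts and $e^{kR_\lambda+o(k)}$ possible downlink transcripts.

A downlink transcript makes each $\xi^i_t$ an increasing function of $x^i_0$ alone. The conditions $|\xi^i_t|\le\omega_t$, $t\le k$, therefore define an interval of values of $x_0^i$. On this interval, uniformly over transcripts,

$$\partial\xi^i_k/\partial x^i_0=e^{-\theta_ik+o(k)}. \tag{8}$$

*Downlink.* Fix a downlink transcript. By (7), (8) and a change of variables, the compatible values of $x_0$ lie in a set of volume at most

$$\exp\Big(-k\sum_{C\text{ slow}}\sum_p\big(\gamma+(p-1)\beta-\theta_C\big)\dim E_p+o(k)\Big).$$

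The transcript and $x_0$ together determine the uplink, and hence $\lambda_k-\lambda_0$. So for each $x_0$, the compatible values of $\lambda_0$ have volume $O(e^{-N\gamma k})$. Apply Fubini's theorem, sum over transcripts, and compare with $g$.

*Uplink.* Fix an uplink transcript and $\lambda_0$. They determine the downlink. A point $x_0$ produces this transcript exactly when each agent, given that downlink, produces its own part of it. The corresponding points of $B'$ therefore form a product set $\prod_iB_i$. For fixed $\lambda_0$, these sets are disjoint.

Put $c=g/(2\operatorname{vol}B')$. Discard the null product sets and those in which $G_k$ occupies a fraction less than $c$. After integration over $\lambda_0$, this removes volume at most $g/2$ from $G_k$.

Consider two points of $G_k$ in one product set that differ only in a slow coordinate $i$. Their values of $\xi_k$ differ by a multiple of $\mathbf e_i$. Since $\pi_{p_i}\mathbf e_i\ne0$, (7) and (8) bound the distance between the two points by

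$$\ell_i=\exp\big(-k(\gamma+(p_i-1)\beta-\theta_i)+o(k)\big).$$

Fubini's theorem gives $c\operatorname{vol}B_i\le\ell_i$ for each retained product set. Such a set therefore has volume $O(\prod_{i\text{ slow}}\ell_i)$.

Finally, the uplink transcript fixes $\lambda_k-\lambda_0$, so the relevant values of $\lambda_0$ have volume $O(e^{-N\gamma k})$. Hence

$$g/2\le e^{kR_x-N\gamma k+o(k)}\prod_{i\text{ slow}}\ell_i.\qquad∎$$

To prove Theorem 1, take $0<\gamma'<\gamma$. For some $K$, the set on which $\|\epsilon_k\|\le Ke^{-\gamma'k}$ for all $k$ has positive volume. Apply Lemmas 4 and 5 with exponent $\gamma'$ and $\beta=\gamma'$. Let $P\to\infty$, and then $\gamma'\uparrow\gamma$.

If $\gamma_{\rm sus}\ge\gamma$, Markov's inequality and the Borel–Cantelli lemma show that $y_0$ has exponent $\gamma$ almost surely. Since $y_0$ has a density, the first assertion applies. ∎

## Appendix B: Proofs of Lemmas 1 and 2

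### A. Proof of Lemma 1

Expand $f_k$ to degree $P$. A nonlinear term of $f_k(\Delta_\rho z)$ is a multiple of

$$\rho^q\,\kappa_m\circ\pi_{q_0}z\circ\cdots\circ\pi_{q_m}z,\qquad q=q_0+\cdots+q_m,$$

and it lies in $V_q$ by (3). After $\Delta_\rho^{-1}$ is applied, only its $E_q$ component survives the limit, and nothing survives if $q>P$.

The Taylor remainder is $O(\|\xi\|^{P+1})$, with derivative $O(\|\xi\|^P)$. Since $\|\Delta_\rho\|=O(\rho)$ and $\|\Delta_\rho^{-1}\|=O(\rho^{-P})$, it contributes $O(\rho)$ in $C^1$. This proves (5).

For fixed $\rho$ and $k$, the derivatives $\Delta_\rho^{-1}Df_k(\Delta_\rho z)\Delta_\rho$ commute because $Df_k$ is diagonal. So do their limits. ∎

### B. A Controllability Lemma

**Lemma 6.** *Let $F$ be a polynomial bijection with polynomial inverse and $F(0)=0$. Put $T_u(z)=F(z)+Gu$, where $G$ is a matrix. Suppose that, for every $u$, all orbits of $T_u$ converge to one point $z^e(u)$.*

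*Let $J(z)$ be commuting invertible operators on a finite-dimensional space $\mathcal Y$, polynomial in $z$. Let $\mathcal Y_0$ be a subspace contained in no proper subspace invariant under all $J(z^e(u))$.*

*Then there is a finite trajectory $z_{s+1}=T_{u_s}(z_s)$ ending at $0$ along which the system $Y_{s+1}=J(z_s)Y_s+h_s$, $h_s\in\mathcal Y_0$, can be driven from zero to any point of $\mathcal Y$.*

*Proof:* Let $W(z)$ be the span of the vectors $J(z_{-1})\cdots J(z_{-s})h$, over $s\ge0$, $h\in\mathcal Y_0$ and all trajectories ending at $z_0=z$. For fixed inputs and $h$, such a vector is polynomial in $z$. Thus $Z_r=\{z:\dim W(z)\le r\}$ is an algebraic set.

We have $J(z)W(z)\subseteq W(T_uz)$, so $T_u^{-1}Z_r\subseteq Z_r$. The descending chain of algebraic sets $T_u^{-n}Z_r$ stabilizes. As $T_u$ is bijective, $T_u^{-1}Z_r=Z_r$. Therefore $\dim W$ is constant along trajectories, and

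$$W(T_uz)=J(z)W(z). \tag{9}$$

Each $Z_r$ is closed, and every equilibrium can be approached from every state. Hence $\dim W$ attains its minimum at every $z^e(u)$, including $z^e(0)=0$.

By (9), $J(z^e(u))$ preserves $W(z^e(u))$. By (9) and commutativity, it also preserves $W(F^n(z^e(u)))$ for every $n$. These subspaces converge to $W(0)$. Indeed, they have the same dimension as $W(0)$, and spanning vectors independent at $0$ remain independent nearby.

So $W(0)$ is invariant under every $J(z^e(u))$, and it contains $\mathcal Y_0$. Thus $W(0)=\mathcal Y$, and by minimality $W(z)=\mathcal Y$ for all $z$.

Now take a trajectory $z_{-S},\dots,z_0=0$. Suppose $\sum_{s\le S}J(z_{-1})\cdots J(z_{-s})\mathcal Y_0$ is proper. Some backward extension enlarges it, because $J(z_{-1})\cdots J(z_{-S})W(z_{-S})=\mathcal Y$. Repeat until the sum is $\mathcal Y$, and prepend one more step. ∎

A triangular polynomial map fixing $0$, with diagonal coefficients in $(0,1)$, satisfies the hypotheses on $F$. Its iterates also tend to zero uniformly on compact sets. Both facts follow by induction on the components.

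### C. Proof of Lemma 2(a)

We apply Lemma 6 with $F=\hat f$, $J=D\hat f$ and $\mathcal Y_0=\operatorname{range}A^\top$. Let $W$ contain $\mathcal Y_0$ and be invariant under all $J(z^e(u))$. The operator $J(0)$ acts on the classes by the distinct scalars $d_C$. So $W$ splits over the classes and contains each $E_1$.

Fix a class, and suppose $E_1,\dots,E_{p-1}\subseteq W$. For $1\le m<p$, let $E_{p,m}$ be the span of the $\pi_p$-images of the weight-$p$ monomials having a factor $\kappa_m$. Then $E_p=\sum_mE_{p,m}$. By polarization and (3), $E_{p,m}$ is spanned by the vectors

$$\pi_p\big(\kappa_m\circ(A^\top u)^{\circ m}\circ z\big),\qquad u\in\mathbb R^N,\quad z\in E_{p-m}. \tag{10}$$

The component $\pi_qz^e(u)$ is a homogeneous polynomial of degree $q$ in $u$, and $\pi_1z^e(u)=A^\top u/(1-d_C)$. Scaling $u$ shows that each homogeneous part of $J(z^e(u))$ preserves $W$.

By (5), the part of degree $m$ sends $z\in E_{p-m}$ to $\mu(1-d_C)^{-m}/m!$ times (10), plus terms with a factor $\kappa_{m'}$, $m'<m$. Those terms lie in the spaces $E_{p,m'}$. Induction on $m$ gives $E_p\subseteq W$. Thus $W$ is the whole space.

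Lemma 6 now gives a regular pair $(z^\circ,w)$ with $\Psi(z^\circ,w)=0$. Let $L_0$ be the length of $w$. Regularity persists for initial states in a closed ball about $z^\circ$. It also persists when $\ell$ zero inputs are appended, since $\hat f$ is a diffeomorphism.

For the extended word $\bar w$, the required equation is

$$\bar z=\Psi(\cdot,w)^{-1}\big(\chi^\ell(\Delta_{e^{-\gamma L_0}}\bar z)\big),\qquad \chi(z)=\hat f^{-1}(\Delta_{e^{-\gamma}}z).$$

The map $\chi$ is triangular, with diagonal coefficients $e^{\theta_C-p\gamma}<1$. For large $\ell$, the right side therefore maps the ball into itself. Brouwer's theorem supplies $\bar z$. ∎

### D. Proof of Lemma 2(b)

An invertible change of inputs reduces to $A=A^0$. Take $P=N$. By (4), $V_p\circ V_q\subseteq V_{p+q}$. Hence the limit

$$z*z'=\lim_{\rho\to0}\Delta_\rho^{-1}(\Delta_\rho z\circ\Delta_\rho z')$$

exists and is a commutative, associative product. On class $C$, the map $\hat f$ is the polynomial

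$$\varphi_C(z)=d_Cz+\mu\sum_{m=1}^N\frac{\kappa_m}{(m+1)!}z^{m+1}$$

evaluated with $*$, where the $\kappa_m$ are now scalars. The vectors $a_j$ generate $(\mathbb R^C,*)$. Also $a_j*a_j=0$, because $a_j\circ a_j=a_j\in V_1$.

Let $\mathcal A_n=\mathbb R[t_1,\dots,t_n]/(t_1^2,\dots,t_n^2)$, and let $\mathfrak m_n$ consist of its elements with zero constant term. The substitution $t_j\mapsto a_j$ is a surjective homomorphism from $\mathfrak m_N$ to $(\mathbb R^C,*)$. It therefore suffices to find a regular word from $0$ to $0$ for the joint system

$$Z_C\mapsto\varphi_C(Z_C)+\sum_{j\le n}u^jt_j,\qquad Z_C\in\mathfrak m_n\ \text{ for every class }C.$$

We use induction on $n$, the case $n=0$ being trivial. Write $Z_C=X_C+t_nY_C$, with $X_C\in\mathfrak m_{n-1}$ and $Y_C\in\mathcal A_{n-1}$. Then $X$ follows the system with $n-1$ inputs, and

$$Y_C\mapsto\varphi_C'(X_C)Y_C+u^n. \tag{11}$$

Let $w^0$ be a regular word from $0$ to $0$ for $X$. By regularity, the states reachable from $X=0$ include a neighborhood of zero. Scaling the inputs by $s$ multiplies the degree-$p$ component by $s^p$. So every state $X$ is reachable from zero.

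Apply Lemma 6 to (11), with $\mathcal Y=\bigoplus_C\mathcal A_{n-1}$ and $\mathcal Y_0=\mathbb R(1,\dots,1)$. At $X=0$, the multiplier is $(d_C)_C$, which generates the class projections. At the equilibrium for the $j$th unit input, the multiplier is

$$\Big(d_C+\frac{\mu\kappa_1}{1-d_C}\,t_j\Big)_C.$$

Since $\kappa_1\ne0$ in each class, these multipliers generate the whole algebra $\mathcal Y$. We obtain a word $w^2$ that takes some state $X^\circ$ to zero and along which (11) is controllable. Let $w^1$ take zero to $X^\circ$.

With $u^n=0$, the concatenation $w^0w^1w^2$ takes $Z=0$ to $Z=0$. Variations of the first $n-1$ inputs during $w^0$ give every final variation of $X$ and leave $Y=0$. Variations of $u^n$ during $w^2$ give every final variation of $Y$ and leave $X$ unchanged. The word is therefore regular. ∎

## Appendix C: Proofs of Lemma 3 and Theorem 5

### A. Proof of Lemma 3

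Let $m$ be the state dimension. The subspace reachable by one actuator is $\Phi$-invariant, so it is spanned by generalized eigenvectors. These subspaces together span the state space. Choose a basis $b_1,\dots,b_m$ of generalized eigenvectors, and assign each to an actuator that can reach it. The corresponding eigenvalues $\phi_l$ satisfy $\prod_l\phi_l=\det\Phi$ and $\|\Phi^Hb_l\|\le cH^m\phi_l^H$.

Take $H\ge m$. Given an estimate $\hat z$ with $\|\hat z\|\le2$, round its $l$th coordinate to a value $q_l$ on a grid of mesh $(2mcH^m\phi_l^H)^{-1}$. Each actuator produces, at time $H$, the sum of the displacements $-q_l\Phi^Hb_l$ assigned to it. For other estimates, use a fixed codeword.

The linear system started at $\hat z$ ends within $1/2$ of zero. The log codebook sizes sum to at most $H\log\det\Phi+O(\log H)$, which meets the bound for large $H$.

Let $K-1$ bound all these linear trajectories. For small $\delta$, an actual trajectory starting in the unit ball stays within $1/2$ of the linear one for $H$ steps. It thus remains in the ball of radius $K$ and returns to the unit ball. Iterate. ∎

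### B. Proof of Theorem 5

*Rates.* The matrix $\Phi$ in (6) is triangular. Its eigenvalues are $e^{L(\gamma+(p-1)\beta-\theta_C)}>1$, with multiplicities $\dim E_p$. The downlink carries the primal codewords, at rate at most $L^{-1}\log\det\Phi+\eta$, and the dual estimates, at rate $N(\gamma+\eta)$. The uplink carries the primal estimates, at the rates specified, and the dual codewords, at rate at most $N\gamma+\eta$. Summing gives the stated bounds.

*Block dynamics.* Start the unperturbed primal recursion at $\Delta_\rho z$ at time $k$, and apply the word $\rho w$. Denote the final state by $\Delta_\rho\Psi_{\rho,k}(z,w)$. Lemma 1 gives $\Psi_{\rho,k}\to\Psi$ in $C^1$ on compact sets.

In version (b), let $R$ be a right inverse of $\partial_w\Psi(0,\bar w)$, and fix any sufficiently small closed ball about zero. For small $\rho$ and large $k$, the map $h\mapsto h-\Psi_{\rho,k}(0,\bar w+Rh)$ is a contraction of that ball into itself. Its fixed point gives the required word $\bar w_n$, arbitrarily close to $\bar w$.

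Without update errors, on the slow classes,

$$z_{n+1}=s_{n+1}^{-1}\Big[\Delta_{e^{\beta L}}\Psi_{\rho_n,k_n}(\bar z+s_nz_n,\ \bar w_n+s_nw_n)-\bar z\Big].$$

In version (b), the right side vanishes at $(z_n,w_n)=0$. In version (a), $s_n=s_0$, and the value there tends to zero as $\rho_0\to0$ and $k_0\to\infty$, uniformly in $n$. On bounded sets, the derivative tends to $(\Phi,\Gamma)$ as $s_0,\rho_0\to0$ and $k_0\to\infty$.

Choose $s_0$ small. There are then $\bar\rho>0$ and $\bar k\ge1$ such that the error hypothesis of Lemma 3 holds with $\delta/2$ whenever $\rho_0\le\bar\rho$ and $k_0\ge\bar k$.

*Entry.* In version (b), take $\rho_0=\bar\rho$. Under zero input, $\xi_k\to0$ uniformly on $B$. So $\|z_0\|<1/2$ on $B$ for large $k_0$.

In version (a), take $k_0=\bar k$. The zero-input map from time $0$ to time $k_0$ is a coordinatewise homeomorphism fixing zero. The condition $\|z_0\|<1/2$ therefore defines an open set of initial conditions. For small $\rho_0$, this set meets any prescribed open neighborhood of $y^\star$ within $B$, since $\Delta_{\rho_0}\bar z\to0$.

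*Estimation.* The parameters $s_0,\rho_0,k_0$ are now fixed. The codebooks are finite, so $u_k=O(e^{-\beta k})$ whichever symbols are sent. By contraction, $\xi_k$ and the primal interval lengths tend to zero uniformly. The slope of $f_{i,k}$ on agent $i$'s interval is thus eventually at most $e^{-\theta_i+\eta}$. It follows that the interval has length at most

$$c(\Lambda^{-1}+\nu)\,e^{-(\gamma+(p_i-1)\beta)k},$$

with $c$ independent of $\Lambda$ and $\nu$. Since $\|\Delta_\rho^{-1}\mathbf e_i\|=O(\rho^{-p_i})$, the error in estimating $z_n$ is $O(\Lambda^{-1}+\nu)$, uniformly in $n$. The same holds for the normalized dual state.

The update errors contribute $O(\nu)$ in either normalization, because $e^{-k^2}$ decays faster than every exponential. Take $\Lambda$ large and $\nu$ small. Lemma 3 then applies to the dual loop on all of $B$, and to the primal loop wherever the entry condition holds. In particular, $y_k\to y^\star$ on $B$.

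*Decay.* We have $\zeta_k=O(e^{-\gamma k})$. Under the entry condition, the slow agents satisfy $\xi^i_k=O(e^{-\beta k})$. In version (b), they also satisfy $\xi^i_{k_n}=O(s_n\rho_n)=O(e^{-\gamma k_n})$.

For an agent with $\theta_i\ge\gamma$, compare with a reference trajectory. In version (a), this is zero. In version (b), it starts from zero at time $k_0$ and is driven by the words $\rho_n\bar w_n$, so it is $O(e^{-\beta k})$ and vanishes at every $k_n$. In both cases the difference $D_k$ satisfies

$$|D_{k+1}|\le\big(e^{-\theta_i}+o(1)\big)|D_k|+O(e^{-\gamma k}).$$

Thus $|D_k|\le e^{-\gamma k+o(k)}$, which completes the decay estimates.

*Locality.* Suppose $A$ has no zero entry. Label the symbols of NN $j$ at time $k$ by integers $m_j$, and add $\alpha_{j,k}m_j$ to its decoded value. Fix an agent $i$ and a past symbol history. Two distinct tuples $(m_j)_j$ give the same value of $A_i^\top Q^\lambda_k$ only if $(\alpha_{j,k})_j$ lies on a proper affine hyperplane.

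There are finitely many such hyperplanes at each time. Choose the coefficients outside them, and small enough to respect the error allowance. Agent $i$ computes $A_i^\top Q^\lambda_k$ from $x^i_k$ and $x^i_{k+1}$, so by induction it recovers all past NN symbols from its own states. The same modification of the agents' decoders lets each NN recover their symbols. ∎

## Appendix D: Proofs of Theorems 2–4

Theorem 2 is version (a) of Theorem 5 with small $\eta$.

For Theorem 3, let $\gamma^\star$ be the stated maximum. Theorem 1 gives $\gamma_{\rm sus}\le\gamma^\star$. Every $\gamma\in(0,\gamma^\star)$ satisfies both rate inequalities strictly. Version (b) of Theorem 5, with $\beta=\gamma$ and small $\eta$, then gives $\gamma_{\rm sus}\ge\gamma$ within the budgets.

For Theorem 4, suppose first that $F_0(\gamma)<\min\{r_x,r_\lambda\}$. Version (b), with $\beta$ and $\eta$ small, is OA, respects the budgets, and has $\gamma_{\rm peak}\ge\gamma$.

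Conversely, take an OA scheme and $0<\gamma<\gamma_{\rm peak}$. By Egorov's theorem, $\epsilon_t\to0$ uniformly on a subset of the support with probability at least $3/4$. Each $\epsilon_t$ is bounded there, because the support is bounded and the alphabets are finite. By Markov's inequality, $\Pr\{\|\epsilon_k\|\le e^{-\gamma k}\}\ge3/4$ for infinitely many $k$.

The intersections of these events have probability at least $1/2$. Their volumes are bounded away from zero, since $y_0$ has a density. Lemma 5 with $\beta=0$ gives $\min\{R_x,R_\lambda\}\ge F_0(\gamma)$. ∎
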